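# Stochastic Gradient Descent for Operator Learning in Operator Norm: Uniform Optimal Rates and the Necessity of Warm-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) for learning a bounded linear operator between Hilbert spaces from exact evaluations. We give an explicit step-size schedule that first rises and then falls. With it, the last iterate of a single pass over $T$ samples has operator-norm error $O\big((\log(T/\delta)/T)^{r+\alpha}\big)$, where $r\in[0,1/2]$ is the regularity of the target and $\alpha\in[0,1/2]$ interpolates between estimation and prediction. One event of probability $1-\delta$ serves all targets simultaneously, and the inputs need only be bounded. The rate is minimax optimal among all estimators, including its logarithm. Both halves of the schedule are needed. Every non-increasing schedule loses a power of $T$ on regular targets, even with iterate averaging. Every schedule that decays polynomially to zero at the horizon loses a power of $T$ in uniform prediction.

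## 1 Introduction

Operator learning recovers a map between function spaces from input–output pairs, using neural architectures [15] or kernel methods [4]. In applications to differential equations, the outputs usually come from a numerical solver and are essentially exact. The learned operator is then applied to new kinds of inputs, composed with itself, or used to compute spectra. Such uses call for error bounds in operator norm.

Let $\mathcal H_1,\mathcal H_2$ be real separable Hilbert spaces, and write $f\otimes e=\langle e,\cdot\rangle f$. The inputs $x_1,\dots,x_T$ are independent copies of a random element $x\in\mathcal H_1$ with covariance $L=\mathbb E[x\otimes x]$. The basic model is
$$y_t=S^\dagger x_t,\tag{1.1}$$
where $S^\dagger:\mathcal H_1\to\mathcal H_2$ is bounded and linear. SGD with deterministic step sizes is the iteration
$$S_1=0,\qquad S_{t+1}=S_t-\eta_t(S_tx_t-y_t)\otimes x_t.\tag{1.2}$$

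Yang and Shi [24] analyzed (1.2) with additive noise, using constant or decaying steps. They introduced the weak regularity condition $S^\dagger=JL^r$, with $J$ merely bounded. Such a target need not be Hilbert–Schmidt, and they obtain only prediction bounds for it. The natural estimation error is the operator norm. Under (1.1),
$$S_{T+1}-S^\dagger=-S^\dagger\Pi_T^*,\qquad \Pi_T=(I-\eta_Tx_T\otimes x_T)\cdots(I-\eta_1x_1\otimes x_1).$$
The problem is therefore to bound weighted norms of a product of random contractions, with no spectral gap and no bound on the dimension. Equivalently, one sample must work for all scalar targets, including targets chosen after the sample is seen.

Uniform guarantees of this kind are known for methods that solve a linear system. Examples are projection onto sampled rows [18], kernel quadrature [2], and least-squares sampling recovery [16]. Operator-norm rates for such estimators under noise appear in [6, 14].

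The noiseless theory of SGD instead fixes the target before sampling. Rates under source conditions were obtained in [5, 11, 22, 23]. For constant steps, Berthier, Bach and Gaillard [5] showed that roughness of the inputs limits the benefit of a smooth target. Dereziński and Dong [7] recently proved that randomized Kaczmarz has expected last-iterate prediction error $O(1/T)$ for each fixed target; see also Schliserman and Koren [19]. Griebel and Oswald [10] obtained expected squared estimation error $O(1/T)$ for a fixed target with $r=1/2$, using a different iteration that includes shrinkage. General concentration bounds for matrix products [12] do not capture the weights $L^r$ that produce convergence here.

We prove that one pass of (1.2) attains the optimal uniform rate, provided the steps warm up and then cool down. Taking adjoints reverses time, so the two phases are dual: warm-up exploits the regularity of the target, and cool-down exploits the weight in the loss. For the squared operator-norm error with $r=1/2$, the best non-increasing schedule gives $T^{-1/2}$ up to a logarithm. Our schedule gives $\log T/T$, which no estimator can improve.

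The ingredients of the schedule have precedents. Geometric decay is known to help the last iterate under label noise [8], and small initial steps are known to reduce saturation in inverse problems [13]. Warm-up is common in practice [9], and has been explained through curvature that changes during training [1]. In our setting the objective is quadratic, and the need for warm-up comes entirely from sampling.

Section 2 states the results, and Section 3 gives applications. Section 4 collects basic estimates. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 discusses limitations, and the Appendix proves a concentration lemma.

## 2 Main Results

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the positive semidefinite order. Put $L_\lambda=L+\lambda I$ and $L^0=I$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. For $T\ge2$ and $0<\delta\le1/2$, set
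$$\ell=\log(T/\delta).$$

### 2.1 Regularity Assumptions

**Assumption 1** (Bounded inputs). $\|x\|\le1$ almost surely.

After rescaling, this holds for the feature map of every bounded kernel. We require no eigenvalue decay and no equivalence of moments. Unbounded inputs are treated in Section 3.1.

**Assumption 2** (Weak regularity). $S^\dagger=JL^r$ for a bounded operator $J$ and some $r\in[0,1/2]$.

Since $L^{1/2}$ is Hilbert–Schmidt, this range contains every weakly regular target that is not Hilbert–Schmidt.

We measure the error of an estimator $\widehat S$ by $\|(\widehat S-S^\dagger)L^\alpha\|$ with $\alpha\in[0,1/2]$. For $\alpha=0$ this is the operator-norm estimation error. For $\alpha=1/2$ it is the largest root-mean-square prediction error along a unit output direction.

### 2.2 Upper Bounds on Convergence Rates

Let $T=2n$ and $\lambda>0$. Define
$$f_t=\frac1\ell\log\big(1+e^{\ell(2t/n-1)}\big)\quad(0\le t\le n),\qquad \eta_t=\eta_{T+1-t}=\frac{f_t^3}{\lambda n}\quad(1\le t\le n).\tag{2.1}$$
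The steps grow exponentially during the first quarter of the run and cubically during the second. The second half mirrors the first.

Let $\Pi_{u,t}=(I-\eta_tx_t\otimes x_t)\cdots(I-\eta_{u+1}x_{u+1}\otimes x_{u+1})$, with $\Pi_{t,t}=I$ and $\Pi_t=\Pi_{0,t}$. The response of the last iterate to perturbations of the outputs is described by
$$\Theta:\mathbb R^T\to\mathcal H_1,\qquad \Theta\xi=\sum_{t=1}^T\eta_t\xi_t\,\Pi_{t,T}x_t .$$

**Theorem 2.1.** *There are absolute constants $C_0,C$ with the following property. Suppose that Assumption 1 holds, that $C_0\ell/n\le\lambda\le1$, and that the steps are given by (2.1). Then, with probability at least $1-\delta$ over the inputs,*
$$\|L_\lambda^{1/2}\Pi_TL_\lambda^{1/2}\|\le33\lambda,\qquad \|L_\lambda^{1/2}\Theta\|^2\le C\ell/T.\tag{2.2}$$
*On this event, for all outputs $y_1,\dots,y_T$, all bounded linear $S$, and all $g\in\mathcal H_2$,*
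$$\|L_\lambda^{1/2}(S_{T+1}-S)^*g\|\le33\lambda\|L_\lambda^{-1/2}S^*g\|+C\Big(\frac\ell T\sum_{t=1}^T\langle y_t-Sx_t,g\rangle^2\Big)^{1/2}.\tag{2.3}$$

The outputs in (2.3) may depend arbitrarily on the whole input sample. For exact data, we take the smallest admissible $\lambda$.

**Theorem 2.2.** *In Theorem 2.1, let $\lambda=2C_0\ell/T\le1$, and assume (1.1). With probability at least $1-\delta$,*
$$\|(S_{T+1}-S^\dagger)L^\alpha\|\le33\,\|J\|\Big(\frac{2C_0\log(T/\delta)}{T}\Big)^{r+\alpha}$$
*simultaneously for all $r,\alpha\in[0,1/2]$ and all targets $S^\dagger=JL^r$.*

This schedule depends only on $T$ and $\delta$. The error never exceeds $\|J\|$, so the choice $\delta=T^{-2}$ also gives mean squared error $O(\|J\|^2(\log T/T)^{2r+2\alpha})$.

### 2.3 Minimax Lower Bounds

In this subsection and the next, both spaces are infinite-dimensional and (1.1) holds. Theorem 2.2 is optimal in $T$ and $\delta$. It remains optimal if the spectral condition of [24] is added to Assumption 1.

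**Theorem 2.3.** *Let $r,\alpha\in[0,1/2]$, $0<s\le1$, $\delta\le1/8$ and $\ell\le T$. There is an input law with $\|x\|\le1$ and $\operatorname{Tr}(L^s)\le2$ such that every estimator $\widehat S$, even one that knows this law, satisfies*
$$\sup_{\|J\|\le1}\mathbb P\Big(\|(\widehat S-JL^r)L^\alpha\|\ge\Big(\frac{s\log(T/\delta)}{8T}\Big)^{r+\alpha}\Big)\ge\delta .$$

### 2.4 Necessity of Warm-Up and Cool-Down

**Theorem 2.4.** *Let $0<r\le1/2$ and $2\ge\eta_1\ge\dots\ge\eta_T\ge0$. Let $\overline S$ be a deterministic convex combination of $S_1,\dots,S_{T+1}$. The steps and weights may depend on $T$.*

1. *For every $\alpha\in[0,1/2]$, there are an input law satisfying Assumption 1 and a rank-one $J$ with $\|J\|=1$ such that*
$$\mathbb E\|(\overline S-S^\dagger)L^\alpha\|^2\ge c\,T^{-\frac{2r+2\alpha}{2r+1}}.$$
2. *For every $s\in(0,1)$, there are a fixed input law with $\|x\|=1$ and eigenvalues $\mu_i\asymp i^{-1/s}$, and a fixed target with $\|J\|=1$, such that for all $T$ and all such steps and weights,*
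$$\mathbb E\|\overline S-S^\dagger\|^2\ge c_s\,T^{-\frac{2r}{2r+s}}.$$

The first rate is always polynomially slower than that of Theorem 2.2. For $\alpha=0$, constant steps attain it up to a logarithm. The second statement shows that the gap occurs on a single fixed problem whenever $2r+s>1$.

The next result concerns uniform prediction without any regularity.

**Theorem 2.5.** *Let $b\ge0$ and $\eta_t=\gamma\,((T+1-t)/T)^b$. Let $U_T(\gamma)$ be the supremum, over input laws satisfying Assumption 1, of*
$$\mathbb E\sup_{\|S^\dagger\|\le1}\|(S_{T+1}-S^\dagger)L^{1/2}\|^2 .$$
*Then*
$$c_b\,T^{-\frac{b+1}{b+2}}\le\inf_{0<\gamma\le2}U_T(\gamma)\le C_b\,T^{-\frac{b+1}{b+2}}\log T .$$
*For $b=0$, we also have $U_T(1)\ge c$, already for inputs of unit norm.*

Thus tuned constant steps give exponent $1/2$, and linear decay gives $2/3$. The last assertion concerns the classical randomized Kaczmarz method. It shows that the fixed-target bound $O(1/T)$ of [7, 19] has no dimension-free uniform counterpart at any rate.

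## 3 Extensions and Applications

We write $\mathcal N(\lambda)=\operatorname{Tr}(LL_\lambda^{-1})$ for the effective dimension.

### 3.1 Unbounded Inputs

Suppose, as in [24], that $\mathbb E\|x\|^2\le1$ and $\mathbb E\langle x,v\rangle^4\le\kappa\langle Lv,v\rangle^2$ for all $v$. This covers Gaussian inputs. Multiply both $x_t$ and $y_t$ by $(4\kappa)^{-1/2}\mathbf 1\{\|x_t\|^2\le4\kappa\}$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[\langle x,v\rangle^2\,\mathbf 1\{\|x\|^2>4\kappa\}\big]\le\tfrac12\langle Lv,v\rangle .$$
The new covariance $\widetilde L$ therefore satisfies $L_{8\kappa\lambda}\preceq8\kappa\widetilde L_\lambda$. Hence the first bound in (2.2), and with it Theorem 2.2, holds with $8\kappa\lambda$ in place of $\lambda$.

### 3.2 Application to Sampling Recovery in an RKHS

Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space and $K(u,u)\le1$. Take $x=K(u,\cdot)$ with $u\sim\rho$, and $\mathcal H_2=\mathbb R$. Let $A_TF$ be the last iterate of kernel SGD with outputs $F(u_t)$ and the steps of Theorem 2.2. By (2.3), with probability at least $1-\delta$, every bounded measurable $F$ satisfies
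$$\|F-A_TF\|_{L^2(\rho)}\le C\sqrt\ell\,\inf_h\Big\{\frac{\|h\|_K}{\sqrt T}+\sup_u|F(u)-h(u)|\Big\}.$$
In particular, the squared worst-case error on the unit ball of the RKHS is at most $C\ell/T$.

Reusing samples gives the spectrum-dependent rate of sampling recovery. Now assume only $\operatorname{Tr}L\le1/2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L$, and suppose that $\lambda=k^{-1}\sum_{j>k}\mu_j$ is positive. Then $\mathcal N(\lambda)\le2k$. Following the importance sampling ideas of [2, 16], draw $m$ points with $\rho$-density
$$\varrho=\tfrac12\Big(\|x\|^2/\operatorname{Tr}L+\|L_\lambda^{-1/2}x\|^2/\mathcal N(\lambda)\Big),$$
and divide the inputs and outputs by $\sqrt\varrho$. The new inputs have covariance $L$ and satisfy $\|x\|\le1$ and $\|L_\lambda^{-1/2}x\|^2\le4k$.

Let $\widehat L$ be their empirical covariance. For $m\ge Ck\log(k/\delta)$, Lemma 4.1 below gives $\|L_\lambda^{-1/2}(\widehat L-L)L_\lambda^{-1/2}\|\le1/2$ with probability at least $1-\delta$. On that event, $L_\lambda\preceq2\widehat L_\lambda$. Apply Theorem 2.1 to the uniform law on these $m$ points, with $T\ge2C_0\ell/\lambda$. With probability at least $1-2\delta$,
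$$\sup_{\|h\|_K\le1}\|h-A_Th\|_{L^2(\rho)}^2\le\frac Ck\sum_{j>k}\mu_j .$$
Krieg and Ullrich [16] proved this bound for weighted least squares with $O(k\log k)$ function values. Here SGD attains it with the same number of values.

### 3.3 Noisy Outputs

Add to (1.1) independent centered noise with total variance $\sigma^2$. The identity (4.1) below and (2.2) bound the prediction error, averaged over the noise:
$$\mathbb E_{\rm noise}\|(S_{T+1}-S^\dagger)L^{1/2}\|_{\rm HS}^2\le C\,\mathcal N(\lambda)\Big(\|J\|^2\lambda^{2r+1}+\frac{\sigma^2\ell}T\Big).$$
Here we used $\|L^{1/2}L_\lambda^{-1/2}\|_{\rm HS}^2=\mathcal N(\lambda)$. Since $\mathcal N(\lambda)\le\operatorname{Tr}(L^s)\lambda^{-s}$, optimizing $\lambda$ matches the weak-regularity lower bound of [24] up to a logarithm. Noise thus changes only the height of the schedule.

## 4 Error Decomposition and Basic Estimates

Put $X_t=x_t\otimes x_t$. For arbitrary outputs, $v_t=(S_{t+1}-S)^*g$ satisfies $v_t=(I-\eta_tX_t)v_{t-1}+\eta_t\xi_tx_t$, where $\xi_t=\langle y_t-Sx_t,g\rangle$. Therefore
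$$(S_{T+1}-S)^*g=-\Pi_TS^*g+\Theta\xi .\tag{4.1}$$

In the rest of this section, Assumption 1 holds and $0\le\eta_t\le1$. Define
$$\overline\Pi_{u,t}=\prod_{j=u+1}^t(I-\eta_jL),\qquad\overline\Pi_t=\overline\Pi_{0,t},\qquad\tau_t=1+\sum_{j=1}^t\eta_j .$$
Telescoping in either direction gives
$$\Pi_t-\overline\Pi_t=\sum_{u=1}^t\eta_u\Pi_{u,t}(L-X_u)\overline\Pi_{u-1}=\sum_{u=1}^t\eta_u\overline\Pi_{u,t}(L-X_u)\Pi_{u-1}.\tag{4.2}$$
The first sum is a martingale when read in decreasing order of $u$. The second is a martingale in increasing order.

Since $(I-\eta_uX_u)^2\preceq I-\eta_uX_u$, every $\Pi_{u,t}$ is a contraction, and the following bounds hold pathwise:
$$\eta_u\Pi_{u-1}^*X_u\Pi_{u-1}\preceq\Pi_{u-1}^*\Pi_{u-1}-\Pi_u^*\Pi_u,\qquad\sum_{u=1}^t\eta_u\Pi_{u,t}X_u\Pi_{u,t}^*\preceq I.\tag{4.3}$$

The mean products satisfy $0\preceq\overline\Pi_{u,t}\preceq I$ and, for $0\le r\le1/2$,
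$$\sum_{u=1}^t\eta_uL\overline\Pi_{u-1}=\sum_{u=1}^t\eta_uL\overline\Pi_{u,t}\preceq I,\qquad\|L^{2r}\overline\Pi_{u,t}\|\le(1+\tau_t-\tau_u)^{-2r}.\tag{4.4}$$
Both sums equal $I-\overline\Pi_t$. The last bound follows from $\mu^{2r}e^{-\mu a}\le(\mu e^{-\mu a})^{2r}\le(1+a)^{-2r}$ for $0\le\mu\le1$ and $a\ge0$.

We use the following form of the matrix Freedman inequality [17, 20], whose derivation is given in the Appendix. Conditional expectation given the past is written $\mathbb E_{u-1}$.

**Lemma 4.1.** *Let $D_1,\dots,D_k$, with $k\le T$, be operator-valued martingale differences satisfying $\|D_u\|_{\rm HS}\le R$. Put*
$$v=\max\Big\{\Big\|\sum_u\mathbb E_{u-1}D_u^*D_u\Big\|,\ \Big\|\sum_u\mathbb E_{u-1}D_uD_u^*\Big\|\Big\}.$$
*For $z\ge2$, outside an event of probability $4T^2e^{-z}$,*
$$\Big\|\sum_uD_u\Big\|\le2\sqrt{zv}+zR.$$

From now on we take $z=20\ell$ and write $p_0=4T^2e^{-20\ell}$. Note that $8T^3p_0\le\delta$.

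Two consequences will be used repeatedly. First, if $D=a\otimes b-\mathbb E[a\otimes b]$, then
$$\mathbb ED^*D\preceq\mathbb E\big[\|a\|^2\,b\otimes b\big],\qquad\mathbb EDD^*\preceq\mathbb E\big[\|b\|^2\,a\otimes a\big].\tag{4.5}$$
Second, let $Y_u\succeq0$ be adapted, with $\operatorname{Tr}Y_u\le R$. Apply Lemma 4.1 to $Y_u-\mathbb E_{u-1}Y_u$ and use $Y_u^2\preceq RY_u$. Outside an event of probability $p_0$, this gives
$$\Big\|\sum_u\mathbb E_{u-1}Y_u\Big\|\le2\Big\|\sum_uY_u\Big\|+C\ell R.\tag{4.6}$$

**Proposition 4.2.** *Let $0\le r\le1/2$ and $0\le\eta_t\le1/\ell$ for $t\le k\le T$. Put $\omega=\max_{t\le k}\eta_t\tau_{t-1}^{-2r}$. Outside an event of probability $2Tp_0$,*
$$\max_{t\le k}\|(\Pi_t-\overline\Pi_t)L^r\|^2\le C\ell\omega .$$

*Proof.* Fix $t$ and use the first sum in (4.2). Its terms are
$$D_u=\eta_u\Pi_{u,t}(L-X_u)\overline\Pi_{u-1}L^r.$$
Let $\mathbb E'_u$ denote expectation given $x_{u+1},\dots,x_t$. By (4.4), $\eta_u\|L^{2r}\overline\Pi_{u-1}\|\le\omega$. Hence $\|D_u\|_{\rm HS}\le2\sqrt{\omega/\ell}$, and (4.5) gives
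$$\sum_u\mathbb E'_uD_u^*D_u\preceq\sum_u\eta_u^2L^{1+2r}\overline\Pi_{u-1}^2\preceq\omega\sum_u\eta_uL\overline\Pi_{u-1}\preceq\omega I .$$
Similarly, $\mathbb E'_uD_uD_u^*\preceq\omega\,\mathbb E'_uY_u$, where $Y_u=\eta_u\Pi_{u,t}X_u\Pi_{u,t}^*$. We have $\operatorname{Tr}Y_u\le1/\ell$, and $\sum_uY_u\preceq I$ by (4.3). Thus (4.6) gives $\|\sum_u\mathbb E'_uY_u\|\le C$. Apply Lemma 4.1 and take a union bound over $t$. ∎

## 5 Convergence Analysis of Upper Bounds

Adopt the setting of Theorem 2.1, with $C_0\ge8$. The constants $C$ below do not depend on $C_0$, which is chosen last. Put
$$\gamma=\frac1{\lambda n},\qquad\varepsilon=\gamma\ell\le\frac1{C_0},\qquad\eta_0=\gamma f_0^3 .$$
Then $\eta_t=\gamma f_t^3$ for $0\le t\le n$, and $\ell/n=\varepsilon\lambda$.

**Lemma 5.1.** *For $1\le t\le n$ and $0\le u\le t$:*

1. *$f_0\le1/T$, $\ 1\le f_n\le2$, $\ f_{t-1}\le f_t\le2f_{t-1}$, and $\eta_t\le8\gamma\le1/\ell$.*
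2. *$\eta_0\le\varepsilon\lambda$, $\ \eta_t-\eta_{t-1}\le6\varepsilon\lambda\eta_t$, and $\eta_t\le12\varepsilon\lambda\tau_{t-1}$.*
3. *$f_t^4-f_u^4\le8\lambda(\tau_t-\tau_u)$ and $f_t^4\le8\lambda\tau_t$.*

*Proof.* The function $f(y)=\ell^{-1}\log(1+e^{\ell y})$ satisfies $0<f'=1-e^{-\ell f}\le\min\{1,\ell f\}$. Therefore $f_t-f_{t-1}\le2/n$ and $f_t\le e^{2\varepsilon\lambda}f_{t-1}$. Together with the endpoint values, this gives part 1 and the first two claims of part 2. Summing increments gives $\eta_t\le6\varepsilon\lambda\tau_t\le12\varepsilon\lambda\tau_{t-1}$.

For part 3, use $f_t^4-f_{t-1}^4\le8f_t^3/n=8\lambda\eta_t$ and $f_0^4\le1/T\le\lambda$. ∎

The main estimate concerns the first half of the run. Write $W_t=\Pi_tL^{1/2}$ and $\overline W_t=\overline\Pi_tL^{1/2}$.

**Proposition 5.2.** *If $C_0$ is sufficiently large, then with probability at least $1-\delta/2$,*
$$\|W_n\|^2\le32\lambda,\qquad\Big\|\sum_{u=1}^n\eta_u^2W_{u-1}^*X_uW_{u-1}\Big\|\le C\varepsilon\lambda .\tag{5.1}$$

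Proposition 4.2 alone would lose a factor $\ell$ in the first bound. To remove it, we expand the square of the martingale. The diagonal terms carry no logarithm. The cross terms are small because each new input is independent of the past. For independent sums, related ways of removing the logarithm from matrix concentration appear in [3, 21].

*Proof.* **Step 1: the second bound.** Let $G_t=W_t^*W_t$. For nonnegative nondecreasing weights $\beta_u$, (4.3) and summation by parts give
$$\sum_{u=1}^m\beta_u\eta_uW_{u-1}^*X_uW_{u-1}\preceq\beta_0G_0+\sum_{u=1}^m(\beta_u-\beta_{u-1})G_{u-1}.\tag{5.2}$$
Proposition 4.2 with $r=1/2$ and Lemma 5.1(2) show that $G_t\preceq2L\overline\Pi_t^2+C\ell\varepsilon\lambda I$ for all $t\le n$. Take $\beta_u=\eta_u$ and $m=n$. By (4.4) and Lemma 5.1, the right side of (5.2) has norm at most
$$\varepsilon\lambda+12\varepsilon\lambda\Big\|\sum_{u=1}^n\eta_uL\overline\Pi_{u-1}^2\Big\|+C\eta_n\ell\varepsilon\lambda\le C\varepsilon\lambda .$$

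**Step 2: localization.** Set $B_t=32\lambda f_t^{-4}$. By (4.4) and Lemma 5.1,
$$\|\overline W_t\|^2\le\tau_t^{-1}\le B_t/4,\qquad\lambda\le B_t .$$
We prove by induction that $\|W_t\|^2\le B_t$ for all $t\le n$. This holds at $t=0$.

Let $\chi_u$ be the indicator that $\|W_j\|^2\le B_j$ for all $j<u$. It is determined by $x_1,\dots,x_{u-1}$. Define
$$b_u=\chi_u\eta_uW_{u-1}^*x_u,\qquad Q_u=\mathbb E_{u-1}[b_u\otimes b_u].$$
Then
$$\|b_u\|^2\le\eta_u^2B_{u-1}\le R_u^2,\qquad\text{where } R_u^2=512\,\gamma^2\lambda f_u^2 .$$
Step 1 and (4.6) give
$$\Big\|\sum_{u=1}^nb_u\otimes b_u\Big\|+\Big\|\sum_{u=1}^nQ_u\Big\|\le C\varepsilon\lambda .\tag{5.3}$$

Next apply (5.2) with $\beta_u=\gamma f_u^5$, up to the last index at which $\chi_u=1$. We have $f_0^5B_0=32\lambda f_0$ and $(f_u^5-f_{u-1}^5)B_{u-1}\le C\lambda(f_u-f_{u-1})$. It follows that $\|\sum_uf_u^2\,b_u\otimes b_u\|\le C\gamma\lambda$. Since $\ell\gamma\le1$, (4.6) yields
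$$\Big\|\sum_{u=1}^nf_u^2Q_u\Big\|\le C\gamma\lambda .\tag{5.4}$$

Fix $1\le t\le n$, and put
$$a_u=\overline\Pi_{u,t}x_u,\qquad D_u=a_u\otimes b_u-\mathbb E_{u-1}[a_u\otimes b_u].$$
On the event $\chi_t=1$, the second sum in (4.2) gives $\overline W_t-W_t=\sum_{u\le t}D_u$. We will show that, outside an exceptional event,
$$\Big\|\sum_{u\le t}D_u\Big\|^2\le C\varepsilon B_t .\tag{5.5}$$
Call an index $u\le t$ *late* if $f_u>f_t/2$, and *early* otherwise.

**Step 3: late indices.** By (4.5) and (5.4),
$$\Big\|\sum_{\rm late}\mathbb E_{u-1}D_u^*D_u\Big\|\le4f_t^{-2}\Big\|\sum_uf_u^2Q_u\Big\|\le C\gamma B_t .$$
For late $u$ we have $f_{u-1}\ge f_t/4$, so $\eta_uB_{u-1}\le C\gamma B_t$. Hence (4.4) and (4.5) give
$$\sum_{\rm late}\mathbb E_{u-1}D_uD_u^*\preceq C\gamma B_t\sum_{u\le t}\eta_uL\overline\Pi_{u,t}^2\preceq C\gamma B_tI .$$
Also $\|D_u\|_{\rm HS}\le2R_n$ and $\ell^2R_n^2\le C\varepsilon^2\lambda$. Lemma 4.1 now gives $\|\sum_{\rm late}D_u\|^2\le C\varepsilon B_t$.

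**Step 4: early indices in one direction.** If there are early indices, they form an interval $1,\dots,k$. For $u\le k$, Lemma 5.1(3) gives $\tau_t-\tau_u\ge f_t^4/(9\lambda)$. Thus, by (4.4),
$$\|\mathbb E[a_u\otimes a_u]\|=\|L\overline\Pi_{u,t}^2\|\le B_t .\tag{5.6}$$

Let $M_m=\sum_{u\le m}D_u$ for $0\le m\le k$. Fix $u\le k$ and a deterministic $y$ with $\|y\|\le1$. The vector martingale $M_{u-1}^*y=\sum_{j<u}D_j^*y$ has increments bounded by $2R_u$. By (5.6) and $n\gamma\lambda=1$, its total conditional variance is at most
$$nB_tR_u^2\le C\gamma f_u^2B_t .$$
Lemma 4.1 shows that, outside an event of probability $p_0$,
$$\|M_{u-1}^*y\|^2\le C_1\varepsilon f_u^2B_t\tag{5.7}$$
for an absolute constant $C_1$. The vector $a_u$ has norm at most one and is independent of $M_{u-1}$. Therefore (5.7) also holds for $y=a_u$, outside an event of probability $p_0$.

**Step 5: early indices in all directions.** Put $\overline M=\max_{m\le k}\|M_m\|$, and expand
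$$M_m^*M_m=\sum_{u\le m}D_u^*D_u+Z_m+Z_m^*,\qquad Z_m=\sum_{u\le m}M_{u-1}^*D_u .\tag{5.8}$$
Since $D_u^*D_u\preceq2\,b_u\otimes b_u+2Q_u$, the first sum has norm at most $C\varepsilon\lambda$ by (5.3).

Write $M_{u-1}^*a_u=q_u+q_u'$. Here $q_u=M_{u-1}^*a_u$ if (5.7) holds for $y=a_u$, and $q_u=0$ otherwise. Correspondingly, $Z_m=Y_m+Y_m'$, where
$$Y_m=\sum_{u\le m}\big(q_u\otimes b_u-\mathbb E_{u-1}[q_u\otimes b_u]\big)$$
and $Y'_m$ is defined in the same way from $q_u'$.

We have $\|q_u'\|\le2nR_n$ and $\mathbb P(q_u'\neq0)\le p_0$. Thus $\mathbb E\max_m\|Y_m'\|\le T^2R_n^2p_0$. By Markov's inequality, outside an event of probability $T^2p_0$,
$$\max_m\|Y_m'\|\le R_n^2\le C\varepsilon B_t .$$

The increments of $Y_m$ have Hilbert–Schmidt norm at most $C\sqrt{\varepsilon B_t}\,R_n\le C\gamma B_t$. We bound its two conditional variances through (4.5). By (5.4), the first is at most
$$C_1\varepsilon B_t\Big\|\sum_uf_u^2Q_u\Big\|\le C\varepsilon\gamma B_t^2 .$$
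By (5.6), the second is at most
$$R_n^2\sum_{u\le k}\big\|M_{u-1}^*\,\mathbb E[a_u\otimes a_u]\,M_{u-1}\big\|\le nR_n^2B_t\overline M^2\le C\gamma B_t\overline M^2 .$$
Apply Lemma 4.1 for each $m\le k$ and substitute into (5.8). This gives
$$\overline M^2\le C\varepsilon B_t+C\sqrt{\varepsilon B_t}\;\overline M .$$
Hence $\overline M^2\le C\varepsilon B_t$. Together with Step 3, this proves (5.5).

**Step 6: conclusion.** The exceptional events, over all $t\le n$, have total probability at most
$$\big(2T+2+n(1+T+T^2)\big)p_0\le4T^3p_0\le\delta/2 .$$
Choose $C_0$ so that $C\varepsilon\le1/4$ in (5.5). Outside these events, $\chi_t=1$ implies $\|W_t\|\le\frac12\sqrt{B_t}+\frac12\sqrt{B_t}$. The induction is complete, and $\|W_n\|^2\le B_n\le32\lambda$. ∎

*Proof of Theorem 2.1.* Apply Proposition 5.2 to $x_1,\dots,x_n$, and also to the reversed sequence $x_u'=x_{T+1-u}$, $1\le u\le n$. The schedule is symmetric and each factor is self-adjoint. The second application therefore concerns $W_u'=\Pi_{T-u,T}^*L^{1/2}$. Both conclusions hold with probability at least $1-\delta$.

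Since the products are contractions,
$$\|\Pi_nL_\lambda^{1/2}\|^2\le\|W_n\|^2+\lambda\le33\lambda,\qquad\|L_\lambda^{1/2}\Pi_{n,T}\|^2\le\|W_n'\|^2+\lambda\le33\lambda .$$
As $\Pi_T=\Pi_{n,T}\Pi_n$, the first bound in (2.2) follows.

Next, $\Theta\Theta^*=\sum_t\eta_t^2\Pi_{t,T}X_t\Pi_{t,T}^*\preceq8\gamma I$ by (4.3). Split this sum at $t=n$. Using (4.3) on the first half and (5.1) on the second,
$$\|L^{1/2}\Theta\|^2\le8\gamma\|W_n'\|^2+\Big\|\sum_{u=1}^n\eta_u^2\,W_{u-1}'^{\,*}(x_u'\otimes x_u')W_{u-1}'\Big\|\le C\varepsilon\lambda .$$
Thus $\|L_\lambda^{1/2}\Theta\|^2\le C\varepsilon\lambda+8\gamma\lambda\le C\ell/T$. Finally, (2.3) follows from (4.1). ∎

*Proof of Theorem 2.2.* For $0\le a\le1/2$ we have $\|L^aL_\lambda^{-1/2}\|\le\lambda^{a-1/2}$. On the event (2.2),
$$\|(S_{T+1}-S^\dagger)L^\alpha\|\le\|J\|\,\|L^\alpha\Pi_TL^r\|\le33\|J\|\lambda^{r+\alpha}.\qquad∎$$

## 6 Proofs of Lower Bounds

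### 6.1 Minimax Lower Bound

*Proof of Theorem 2.3.* We use the classical coupon collector construction. Take orthonormal systems $(\phi_j)$ in $\mathcal H_1$ and $(\psi_j)$ in $\mathcal H_2$. Let $x=\phi_j$ with probability $\nu$ for each $j\le d$, and let $x=0$ otherwise. Draw $J=\sum_{j\le d}\zeta_j\psi_j\otimes\phi_j$ with independent uniform signs $\zeta_j$.

If $\phi_j$ is absent from the sample, then $\zeta_j$ remains uniform given the data. The error on $\phi_j$ is then at least $\nu^{r+\alpha}$ with conditional probability at least $1/2$. It suffices to choose $\nu\ge s\ell/(8T)$ so that some $\phi_j$ is absent with probability at least $2\delta$.

If $\delta\le1/T$, take $d=1$ and $\nu=\log(1/(2\delta))/(2T)$. Then $\ell/(6T)\le\nu\le1/2$, and $(1-\nu)^T\ge e^{-2\nu T}=2\delta$.

If $\delta>1/T$, take $d=\lceil T^{s/2}\rceil$ and $\nu=s\log T/(4T)\ge s\ell/(8T)$. Then $d\nu\le1/2$ and $d\nu^s\le2$. The number $N$ of absent vectors satisfies $\mathbb EN\ge de^{-2\nu T}\ge1$. Its indicators are negatively correlated, so $\mathbb EN^2\le(\mathbb EN)^2+\mathbb EN$. Hence $\mathbb P(N\ge1)\ge1/2\ge2\delta$. ∎

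### 6.2 Lower Bounds for Step-Size Schedules

Let $x=\sum_i\sqrt{\mu_i}\,\zeta_i\phi_i$, with independent uniform signs, $\mu_1=1/2$ and $\sum_i\mu_i=1$. Then $\|x\|=1$, and the moment condition of Section 3.1 holds with $\kappa=3$.

Take any steps in $[0,2]$ and convex weights $w_0,\dots,w_T$. Put $F=\sum_tw_t\Pi_t$ and $\tau=\tau_T$. Let $t_0$ be the first $t$ with $\sum_{u\le t}\eta_u\ge1$, or $t_0=T$ if there is none. Finally, let $\mathcal I=\{i\ge2:0<\mu_i\le1/(2\tau)\}$.

**Lemma 6.1.** *For $r,\alpha\in[0,1/2]$,*
$$\sup_i\mathbb E\|L^\alpha FL^r\phi_i\|^2\ge c\max\Big\{\max_{i\in\mathcal I}\mu_i^{2r+2\alpha},\ \Big(\sum_{i\in\mathcal I}\mu_i^{1+2\alpha}\Big)\min\Big(1,\sum_{u\le t_0}\eta_u^2\Big)\Big\}.$$

The second term reflects error that the first steps place in directions too weak to be corrected later.

*Proof.* For $i\in\mathcal I$, every partial product of the factors $1-\eta_j\mu_i$ is at least $1/2$. Thus $\langle\mathbb EF\phi_i,\phi_i\rangle\ge1/2$, which gives the first term.

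Let $P_t=\prod_{u\le t}(1-\eta_u/2)\ge0$. For $t<t_0$ we have $P_t\ge1/2$. If $\sum_{t<t_0}w_t\ge1/2$, then $\langle\mathbb EF\phi_1,\phi_1\rangle\ge1/4$. The left side of the lemma is then at least a constant, which suffices.

Otherwise $\sum_{t\ge u}w_t\ge1/2$ for all $u\le t_0$. For $i\in\mathcal I$,
$$\mathbb E[\langle F\phi_1,\phi_i\rangle\mid x_u]=-\eta_uP_{u-1}\langle x_u,\phi_1\rangle\langle x_u,\phi_i\rangle\sum_{t\ge u}w_t\prod_{j=u+1}^t(1-\eta_j\mu_i).$$
These conditional expectations are centered and independent across $u$. Bessel's inequality gives
$$\mathbb E\langle F\phi_1,\phi_i\rangle^2\ge\frac{\mu_i}{128}\sum_{u\le t_0}\eta_u^2 .$$
Multiply by $2^{-2r}\mu_i^{2\alpha}$ and sum over $i\in\mathcal I$. ∎

The quantity $\|L^\alpha FL^r\phi_i\|$ is the error of $\overline S$ for the rank-one choice $J=\psi_1\otimes\phi_i$. It is also a lower bound for the error when $J$ is an isometry.

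Take $d=\lceil\tau\rceil$ and $\mu_2=\dots=\mu_{d+1}=1/(2d)$. Lemma 6.1 then gives a rank-one target with
$$\mathbb E\|(\overline S-S^\dagger)L^\alpha\|^2\ge c\,\tau^{-2\alpha}\max\Big\{\tau^{-2r},\ \min\Big(1,\sum_{u\le t_0}\eta_u^2\Big)\Big\}.\tag{6.1}$$

*Proof of Theorem 2.4.* If $\tau\le3$, the first term of Lemma 6.1 gives a constant lower bound for both laws used below. Suppose $\tau>3$. Monotonicity gives $\tau\le2+T\eta_{t_0}$, and hence
$$\sum_{u\le t_0}\eta_u^2\ge\eta_{t_0}\ge\frac\tau{3T}.$$
Also $\tau\le3T$. By (6.1), the error is at least $c\max\{\tau^{-2r-2\alpha},\tau^{1-2\alpha}/T\}$. Comparing $\tau$ with $T^{1/(2r+1)}$ proves part 1.

For part 2, take $\mu_i$ proportional to $i^{-1/s}$ for $i\ge2$, and let $J$ be an isometry. Then $\max_{\mathcal I}\mu_i\ge c_s/\tau$ and $\sum_{\mathcal I}\mu_i\ge c_s\tau^{s-1}$. Lemma 6.1 gives the lower bound
$$c_s\max\{\tau^{-2r},\tau^s/T\}\ge c_sT^{-2r/(2r+s)}.\qquad∎$$

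For $\alpha=0$, the constant step $T^{-2r/(2r+1)}$ matches part 1 up to a logarithm. This follows from (4.4) and Proposition 4.2 with $\delta=1/T$.

*Proof of Theorem 2.5.* The supremum over targets equals $\|L^{1/2}\Pi_T\|^2$. By taking adjoints, it has the law of $\|\Pi_TL^{1/2}\|^2$ for the reversed steps $\eta_t=\gamma(t/T)^b$. We work with these steps and put $G=\gamma T\le2T$. Then
$$\tau\le1+G,\qquad\sum_{u\le t}\eta_u\ge\frac{G}{b+1}\Big(\frac tT\Big)^{b+1}.$$

Apply (6.1) with $r=1/2$ and $\alpha=0$. If $G\le b+1$, it gives a constant lower bound. Otherwise $t_0\le C_bTG^{-1/(b+1)}$, and $\sum_{u\le t_0}\eta_u^2\ge1/t_0$ by Cauchy–Schwarz. Therefore
$$U_T(\gamma)\ge c_b\max\{G^{-1},G^{1/(b+1)}/T\}\ge c_bT^{-(b+1)/(b+2)} .$$
For $b=0$ and $\gamma=1$, the middle expression is at least a constant.

For the upper bound, take $G=T^{(b+1)/(b+2)}$ and $\delta=1/T$. For large $T$ we have $\gamma\le1/\ell$, and Proposition 4.2 applies with
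$$\omega\le C_b\frac GT\sup_{y>0}\frac{y^b}{1+Gy^{b+1}}\le\frac{C_b}G .$$
Also $\|\overline\Pi_TL^{1/2}\|^2\le C_b/G$ by (4.4). The error never exceeds one, which accounts for the exceptional event and for small $T$. ∎

**Remark 6.2.** The logarithm in the second bound of (2.2) is also needed. Consider any steps in $[0,2]$, and deterministic inputs $x=\sqrt\mu\,\phi_1$. Taking $\mu=1/(2\tau)$ shows that the first bound forces $\tau\ge1/(132\lambda)$.

For each $k\ge1$ with $4^k\le\tau-1$, let $I_k=\{t:4^{k-1}\le\sum_{j>t}\eta_j<4^k\}$. The steps in $I_k$ sum to at least $4^{k-1}$. With $\mu=4^{-k}/2$, Cauchy–Schwarz gives
$$\|L^{1/2}\Theta\|^2\ge\frac{\mu^2}4\sum_{t\in I_k}\eta_t^2\ge\frac1{256|I_k|}.$$
The sets $I_k$ are disjoint. For small $\lambda$, some input law therefore has $\|L^{1/2}\Theta\|^2\ge c\log(1/\lambda)/T$. This matches (2.2) when $\lambda$ and $\delta$ are negative powers of $T$.

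## 7 Conclusion and Discussion

For bounded inputs and exact data, a single pass of SGD attains the minimax operator-norm rate, simultaneously for all weakly regular targets with $r\le1/2$. The obstruction for conventional schedules lies at the two ends of the run. Large early steps move error from strong directions into weak ones. Large late steps move it back into strong directions, for a target adapted to the sample.

The same mechanism bears on a question left open by Yang and Shi: whether decaying steps admit an estimation rate when $s=1$. By (6.1), a fixed first step $\eta_1\le2$ leaves a worst-case mean squared estimation error of at least $c\min\{1,\eta_1^2\}$ at every horizon. The example has a rank-one target and satisfies their moment condition, and independent noise can only increase the error. Hence no such rate holds uniformly over their class.

Our results have several limits. The schedule requires the horizon and the confidence level, and we have not optimized $C_0$. The lower bounds of Section 2.4 concern the unregularized iteration (1.2) with deterministic steps. They do not cover shrinkage as in [10], momentum, or data-dependent steps. Finally, minimax optimality is proved for the class of bounded inputs. We do not determine the best single-pass uniform rate for $r>1/2$ under additional spectral and moment conditions.

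## Appendix: Proof of Lemma 4.1

The argument combines Tropp's supermartingale [20] with Minsker's device for removing the dimension [17]. First suppose that the spaces are finite-dimensional. Put
$$H_u=\begin{pmatrix}0&D_u\\D_u^*&0\end{pmatrix},\qquad V=\sum_u\mathbb E_{u-1}H_u^2 .$$
Then $\|V\|=v$, $\operatorname{Tr}V\le2TR^2$, and the largest eigenvalue of $\sum_uH_u$ is $\|\sum_uD_u\|$.

The result we use from [20] is the following. For self-adjoint martingale differences with $\|H_u\|\le1/\theta$, the matrix $Y=\theta\sum_uH_u-\theta^2V$ satisfies $\mathbb E\operatorname{Tr}e^Y\le\operatorname{Tr}I$.

Let $0<\theta\le1/R$ and $\psi(y)=e^y-1-y\ge0$. Then
$$\mathbb E\operatorname{Tr}\psi(Y)\le-\mathbb E\operatorname{Tr}Y=\theta^2\,\mathbb E\operatorname{Tr}V\le2T .$$
If $\|\sum_uD_u\|>\theta v+z/\theta$, then $Y$ has an eigenvalue larger than $z$. Since $\psi(z)\ge e^z/2$ for $z\ge2$, this event has probability at most $4Te^{-z}$.

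Take a union bound over $\theta=1/(jR)$ for $1\le j\le T$. As $v\le TR^2$, the choice $j=\max\{1,\lceil\sqrt{v/z}/R\rceil\}$ is available. It gives $\theta v+z/\theta\le2\sqrt{zv}+zR$.

In general, compress every $D_u$ on both sides by finite-rank projections that increase to the identity. Compression does not increase $v$ or $R$, and the norms of the compressed sums increase to $\|\sum_uD_u\|$. The lemma follows by monotone convergence. ∎
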